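# What the Extra Dimensions Know: Recovering Latent Positions from the Trailing Columns of a Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the adjacency spectral embedding of a low-rank network model is computed in too many dimensions, the extra columns come from non-signal eigenvectors and are usually regarded as pure error. We ask what can be learned about the latent positions from these columns alone, after every signal column has been deleted. For weighted random dot product graphs with smooth edge noise, we compute the mutual information to leading order and show that latent structure is released in finitely many all-or-nothing steps. In a dense weighted blockmodel with $r$ equal communities, the communities can be recovered almost exactly once the number of extra columns passes $\frac{2\log r}{r-1}\cdot\frac{n}{\log n}$, while below this number no estimator beats guessing. Unequal communities are released smallest first. Continuous latent positions have thresholds linear in $n$, above which the extra columns nearly match the accuracy of the correctly specified embedding. Our main technical result is a pair of information bounds for non-signal eigenvectors that requires neither Gaussian noise nor a local law.

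## 1 Introduction

Many statistical models for networks explain the edges by latent positions attached to the vertices. In the random dot product graph (RDPG; Young and Scheinerman, 2007; Athreya et al., 2018), the positions lie in $\mathbb R^r$ and expected edge weights are inner products. Blockmodels and their degree-corrected and mixed-membership variants are the standard examples. The positions are commonly estimated by the adjacency spectral embedding (ASE; Sussman et al., 2012), which keeps the leading scaled eigenvectors of the adjacency matrix.

Since $r$ is rarely known, one often keeps $r+k$ eigenvectors for some $k>0$. Fishkind et al. (2013) showed that blockmodel clustering survives this. Taing and Levin (2026) quantified the cost for weighted RDPGs. They proved that non-signal eigenvectors are delocalized, and deduced that the $k$ trailing columns add at most $\sqrt k\,n^{-1/4}$ to the row-wise error, up to logarithms. In their analysis the trailing block is a noisy estimate of the zero matrix. We ask whether it is more than that: **what do the trailing columns, by themselves, reveal about the latent positions?**

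Non-outlier eigenvectors are known to retain traces of a signal. Bloemendal et al. (2016) found a bias toward near-critical spikes, and Nadakuditi (2013) studied informative eigenvectors in the gaps of a noise spectrum. Closest to our question, Monasson and Villamaina (2015) used a non-rigorous replica calculation to argue that an extensive number of lower sample eigenvectors is informative in a spiked covariance model. Bandeira et al. (2020) studied the computational problem of detecting a hypercube vector nearly orthogonal to a random subspace. We know of no earlier recovery thresholds for the non-signal eigenvectors of a signal-plus-noise matrix.

We determine these thresholds. Let $\theta$ denote the signal-to-noise ratio of the leading eigenvalues. When $k$ is of order $n/\log\theta$, the linear features of the latent positions that can be recovered form a subspace of $\mathbb R^r$. This subspace solves an entropy minimization problem, and nothing beyond it can be estimated better than by chance. The result holds for every compactly supported latent distribution. When $k$ is of order $n$, a parallel result holds with dimension in place of entropy.

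These answers have counterparts in models where measurements are taken deliberately. Our last blockmodel threshold equals the pooled data threshold of El Alaoui et al. (2019) and Scarlett and Cevher (2017). The abruptness of each step is an all-or-nothing phenomenon in the sense of Reeves et al. (2019), and the role of dimension parallels Wu and Verdú (2012). Those works observe the response of the signal to a design independent of it. Here there is no design and no response, only eigenvectors whose law is not explicit.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}Z$ for the column space of $Z$. Eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order. Entropy, mutual information and relative entropy, in nats, are $H$, $I$ and $\mathrm{KL}$. A variable that is not discrete has $H=\infty$. Constants $C$ depend only on $r$ and on the latent and noise distributions. "With high probability" means with probability tending to one. Estimators may be randomized and may depend on the model parameters.

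## 2 Setup and Modeling

Let $X\in\mathbb R^{n\times r}$ have rows $X_1,\dots,X_n$ drawn independently from a distribution $F$. We consider the weighted RDPG
$$A=P+E,\qquad P=\rho_nXX^\top ,$$
with symmetric noise $E$. Let $\hat s_1\ge\dots\ge\hat s_n$ be the eigenvalues of $A$, and let $\hat u_j$ be the unit eigenvectors, each with positive first nonzero entry.

**Definition 1 (Trailing Block).** For $1\le k\le n-r$, the trailing block of the $(r+k)$-dimensional ASE is
$$Y=\big[\,|\hat s_{r+1}|^{1/2}\hat u_{r+1}\ \ \cdots\ \ |\hat s_{r+k}|^{1/2}\hat u_{r+k}\,\big].$$
We write $\Pi$ for the orthogonal projection onto $\operatorname{col}Y$.

The following assumptions hold throughout.

- **(A1)** The dimension $r$ and the distribution $F$ are fixed, $F$ has compact support, and $\Delta:=\mathbb EX_1X_1^\top$ is invertible.
- **(A2)** The signal strength $\rho_n\in(0,1]$ satisfies $\theta:=\rho_n\sqrt n\to\infty$.
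- **(A3)** The entries $E_{ij}$, $i\le j$, are independent of one another and of $X$. They have a fixed density $e^{-\psi}$ off the diagonal and $e^{-\psi_0}$ on it. Both densities have mean zero and a finite fourth moment, and $\psi,\psi_0\in C^2(\mathbb R)$ have bounded second derivatives.

**Remark 1.** Assumption (A2) is the signal strength condition of Taing and Levin (2026). We do not need distinct signal eigenvalues. Assumption (A3) covers Gaussian and logistic noise, and Student noise with more than four degrees of freedom. It excludes binary networks. All results also hold if the ASE ranks eigenvalues by magnitude (see Remark 3).

### 2.1 Features and Thresholds

A vector $a\in\mathbb R^r$ defines a *feature* $a^\top X_i$ of each vertex. For a subspace $V\subseteq\mathbb R^r$ with orthogonal projection $\pi_V$, the features in $V$ have joint entropy
$$h(V):=H(\pi_VX_1)\in[0,\infty].$$
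Continuous features call for a different measure of complexity.

**Definition 2 (Piecewise Analytic Distribution).** We call $F$ piecewise analytic if $X_i=\gamma_{c_i}(\omega_i)$, where:

- the label $c_i$ takes finitely many values $c$, with probabilities $p_c$;
- given $c_i=c$, the parameter $\omega_i$ has a density on $[0,1]^{m_c}$, where $m_c\ge0$;
- each $\gamma_c$ is real analytic on a neighborhood of $[0,1]^{m_c}$.

In this case we set
$$d_c(V):=\max_\omega\operatorname{rank}\big(\pi_V\gamma_c'(\omega)\big),\qquad d(V):=\sum_cp_c\,d_c(V).$$

By analyticity, the maximum is attained outside a closed null set. For $\chi\in\{h,d\}$ and $\kappa\ge0$, define
$$\Phi_\chi(\kappa):=\min_{V\subseteq\mathbb R^r}\big\{\chi(V)+\kappa\,(r-\dim V)\big\}.\tag{1}$$

**Lemma 2.1.** *The minimum in (1) is attained. The function $\Phi_\chi$ is concave and piecewise linear, with at most $r$ kinks in $(0,\infty)$, which we call thresholds. If $\kappa>0$ is not a threshold, the minimizer $V_\chi(\kappa)$ is unique. It increases with $\kappa$ and is constant between thresholds.*

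The proof, in Appendix D, is the usual argument for a Harder–Narasimhan filtration.

### 2.2 Replicas

Given an observation $O$, a *replica* $X'$ is a draw from the conditional law of $X$ given $O$, conditionally independent of everything else. Thus $(X',O)$ has the law of $(X,O)$, and the pair $(X,X')$ is exchangeable.

Call $X$ *regular* if $X^\top X/n\succeq\Delta/2$. By Hoeffding's inequality this fails with probability at most $Ce^{-n/C}$. If $X$ and $X'$ are both regular, let $\phi_1\le\dots\le\phi_r$ be the principal angles between their column spaces, and put
$$t_j:=\min\Big\{1,\frac{\log(1/\sin\phi_j)}{\log\theta}\Big\},\qquad 1\le j\le r .\tag{2}$$
Otherwise put $t_1=\dots=t_r=0$. In all cases $t_0:=1$ and $t_{r+1}:=0$. The two column spaces then share $j$ dimensions to precision $\theta^{-t_j}$.

## 3 Theoretical Results

The trailing eigenvectors are orthogonal to $\operatorname{col}X$ up to an error of order $1/\theta$. This suggests that each is worth $\log\theta$ nats for every latent dimension not already known. Our technical result, proved in Appendix C, makes this precise in both directions.

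**Theorem 3.1 (Information Bounds).**

*(a) Let $V\subseteq\mathbb R^r$ be a subspace, and let $q:V\to V$ be measurable with $\|q(v)-v\|\le1/\theta$ for all $v$. Let $\xi$ have rows $\xi_i=q(\pi_VX_i)$. Then*
$$I(X;Y,\xi)\le nH(\xi_1)+(r-\dim V)\,k\log\theta+O(n).$$
*If $q$ is the identity and $k=o(n)$, the last term improves to $o(n)$.*

*(b) Let $O$ be any observation that determines $Y$, and let $X'$ be a replica given $O$. Then*
$$I(X;O)\ge I(X;X')+k\log\theta\,\Big(\mathbb E\sum_{j=1}^r(1-t_j)-o(1)\Big)-Ck\log\frac{2n}k .$$

These bounds match closely enough to determine how a replica is coupled to the truth. This gives our main result, which is proved in Appendix A.

**Theorem 3.2 (Recovery from the Trailing Block).** *Suppose that $k\log\theta/n\to\kappa\in[0,\infty)$.*

*(a) We have $I(X;Y)/n\to\Phi_h(\kappa)$.*

*Suppose further that $\kappa$ is not a threshold. Let $V=V_h(\kappa)$ if $\kappa>0$, and $V=\{0\}$ if $\kappa=0$.*

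*(b) The features in $V$ can be recovered exactly at almost every vertex. A replica $X'$ given $Y$ satisfies*
$$\min_{T}\frac1n\,\#\{i:\ T\pi_VX_i'\ne\pi_VX_i\}\to0\quad\text{in probability},$$
*where $T$ ranges over the finite group of linear maps of $V$ that preserve the law of $\pi_VX_1$.*

*(c) Nothing else can be estimated. Let $g$ be bounded and measurable with $\mathbb E[g(X_1)\mid\pi_VX_1]=0$. Every $w\in\mathbb R^n$ computed from $Y$ with $\|w\|\le\sqrt n$ satisfies*
$$\frac1n\sum_{i=1}^nw_i\,g(X_i)\to0\quad\text{in }L^2 .$$

**Remark 2.** The case $\kappa=0$ includes every $k=o(\sqrt n)$. So throughout the range in which the bound of Taing and Levin (2026) gives consistency, the trailing columns are indeed uninformative. Note also that the thresholds do not depend on the noise distribution.

### 3.1 Continuous Latent Positions

Features of infinite entropy are never released in Theorem 3.2. They appear when $k$ is proportional to $n$. The next result is also proved in Appendix A.

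**Theorem 3.3.** *Let $F$ be piecewise analytic, and suppose that $k/n\to\alpha\in(0,1)$.*

*(a) We have $I(X;Y)/(n\log\theta)\to\Phi_d(\alpha)$.*

*Suppose further that $\alpha$ is not a threshold. Let $V=V_d(\alpha)$ and $\varepsilon>0$.*

*(b) With high probability, a replica $X'$ given $Y$ satisfies*
$$\min_{T\in\mathbb R^{r\times r}}n^{-1/2}\,\|X'\pi_VT-X\pi_V\|_F\le\theta^{-1+\varepsilon}.$$

*(c) Fix $a\notin V$ and $m\ge1$. For every $Z\in\mathbb R^{n\times m}$ computed from $Y$, with high probability*
$$n^{-1/2}\operatorname{dist}(Xa,\operatorname{col}Z)\ge\theta^{-\varepsilon}.$$

The correctly specified ASE, divided by $\rho_n^{1/2}$, estimates $X$ with root mean square error of order $1/\theta$. Up to a linear change of coordinates, the trailing block therefore nearly attains this rate for features in $V$. For every other feature it attains no power of $1/\theta$.

## 4 Examples

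### 4.1 Blockmodels

Let $F=\sum_{c=1}^rp_c\delta_{y_c}$, with linearly independent $y_c$ and $0<p_1\le\dots\le p_r$. Write $\mathcal C_c=\{i:X_i=y_c\}$ for the communities, and let
$$H_j:=H(p_1,\dots,p_j,\ p_{j+1}+\dots+p_r),\qquad 0\le j\le r-1 .$$

**Corollary 4.1.** *Suppose that $k\log\theta/n\to\kappa\in(0,\infty)$ and that $H_j-\kappa j$ has a unique minimizer $j$. Then the partition into $\mathcal C_1,\dots,\mathcal C_j$ and the remaining vertices can be recovered from $Y$ with $o_{\mathbb P}(n)$ errors, up to relabeling. For $c,c'>j$, every vertex set $S$ computed from $Y$ satisfies*
$$\frac{|S\cap\mathcal C_c|}{|\mathcal C_c|}-\frac{|S\cap\mathcal C_{c'}|}{|\mathcal C_{c'}|}\to0\quad\text{in probability}.$$

*Proof.* If $\dim V=j+1$, then $\pi_VX_1$ takes at least $j+1$ values. Merge these into exactly $j+1$ classes. For $i\le j$, the $i$ lightest classes have total mass at least $p_1+\dots+p_i$. Since entropy is Schur concave, $h(V)\ge H_j$.

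Equality holds for the span of the constant feature and the indicators of communities $1,\dots,j$. The choice $V=\{0\}$ is worse than the span of the constant feature. This identifies $V_h(\kappa)$. Now apply Theorem 3.2(b), and Theorem 3.2(c) with $w=\mathbf 1_S$ and $g=\mathbf 1_{\{y_c\}}/p_c-\mathbf 1_{\{y_{c'}\}}/p_{c'}$. ∎

For $r\ge2$ equal communities, $H_j=\log r-\frac{r-j}r\log(r-j)$ is strictly concave in $j$. There is then a single jump, from $j=0$ to $j=r-1$. When $\rho_n=1$ it occurs at
$$k\sim\frac{2\log r}{r-1}\cdot\frac n{\log n}.$$

For $p=(0.02,0.49,0.49)$ there are two jumps. The small community is exposed at $\kappa\approx0.098$, and the two large ones remain indistinguishable until $\kappa\approx0.679$.

In general, the last jump is at $\kappa=\max_{j<r-1}(H_{r-1}-H_j)/(r-1-j)$. For $\rho_n=1$, the corresponding $k$ is the number of pooled tests in Theorem 1 of Scarlett and Cevher (2017).

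### 4.2 Continuous Models

*Degree-corrected blockmodels.* Let $X_i=\omega_iy_{c_i}$, with the $y_c$ as above and $\omega_i$ having a density on $[0,1]$ given $c_i$. Then $d(V)=\sum_{c\in S}p_c$, where $S=\{c:\pi_Vy_c\ne0\}$. The largest $V$ with a given $S$ has dimension $|S|$, so
$$\Phi_d(\alpha)=\sum_c\min\{p_c,\alpha\}.$$
Thus the feature $\omega_i\mathbf 1\{c_i=c\}$ is released exactly when $k$ passes the size of community $c$.

*Curves.* Let $r\ge2$ and $X_i=\gamma(\omega_i)$, where $\gamma$ is an analytic curve lying in no affine hyperplane. Then $d(V)=1$ for every $V\neq\{0\}$, and all features are released together at $k\sim n/r$.

*Dirichlet positions.* This is the main simulation model of Taing and Levin (2026). It is piecewise analytic by stick-breaking, and $d(V)=\dim V-\mathbf 1\{(1,\dots,1)\in V\}$. For every $\alpha<1$, the space $V_d(\alpha)$ contains only constant features. Even $0.99n$ trailing columns give no nonconstant feature to precision $\theta^{-\varepsilon}$.

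## 5 Discussion

A moderately over-specified ASE has extra columns that are noise in a strong information-theoretic sense. With enough of them, however, the latent structure can be rebuilt without any signal column, and for blockmodels a vanishing fraction of the spectrum suffices. Deleting the leading eigenvectors therefore does not erase community memberships, and the smallest communities are the least protected.

Three questions remain open. First, our estimator samples from a posterior, and we do not claim that it is efficient. The evidence of Bandeira et al. (2020) for a related problem suggests a computational gap. Second, Theorem 3.3(c) excludes polynomial precision but not constant correlation, and we have not located the onset of constant correlation for continuous features. Third, our proofs do not cover binary networks, where the noise is discrete and its variance itself depends on $X$.

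## Appendix A: Proofs of the Recovery Theorems

We repeatedly use the Donsker–Varadhan formula
$$\mathrm{KL}(\mu\|\nu)=\sup_u\Big\{\int u\,d\mu-\log\int e^u\,d\nu\Big\}.$$
The supremum is over bounded measurable $u$, and on a compact metric space continuous $u$ suffice. Suppose that $G_1,\dots,G_L$ are bounded functions of a pair $(S,S')$, each with $\mathbb Ee^{G_l}\le B$ under the product of the marginals. Taking $u=\max_lG_l$ gives
$$I(S;S')\ge\mathbb E\max_{l\le L}G_l(S,S')-\log(LB).\tag{3}$$

### A.1 Proof of Theorem 3.2

Since $\theta\to\infty$, we have $k=o(n)$, and hence $k\log(2n/k)=o(n)$. Theorem 3.1(a), applied to a minimizer of (1) with $q$ the identity, gives $\limsup I(X;Y)/n\le\Phi_h(\kappa)$.

Let $X'$ be a replica given $Y$, and let $\hat\mu_n=n^{-1}\sum_i\delta_{(X_i,X_i')}$. By compactness, it suffices to prove the theorem along subsequences on which $I(X;Y)/n$ converges and $\hat\mu_n$ converges in law to a random measure $\mu$. Almost surely, both marginals of $\mu$ equal $F$. Write $(x,x')$ for a pair with law $\mu$, and define the space of shared features
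$$V(\mu):=\{a:\ \text{for some }b,\ a^\top x=b^\top x'\ \ \mu\text{-a.s.}\}.$$

*Step 1: the two terms of Theorem 3.1(b).* By separability, there are continuous functions $u_1=0,u_2,\dots$ on $(\operatorname{supp}F)^2$ such that $\int e^{u_l}dF^{\otimes2}=1$ and $\mathrm{KL}(\nu\|F^{\otimes2})=\sup_l\int u_l\,d\nu$ for all $\nu$. Apply (3) with $G_l=n\int u_l\,d\hat\mu_n$ and $B=1$. Letting $n\to\infty$ and then $L\to\infty$ yields
$$\liminf\frac1nI(X;X')\ge\mathbb E\,\mathrm{KL}(\mu\|F^{\otimes2}).$$

The numbers $\cos\phi_j$ are the singular values of $(X^\top X)^{-1/2}X^\top X'(X'^\top X')^{-1/2}$, which is a function of $\hat\mu_n$. In a Skorokhod representation, they converge to the singular values of $\Delta^{-1/2}\big(\int xx'^\top d\mu\big)\Delta^{-1/2}$. Exactly $\dim V(\mu)$ of these equal one, and $t_j\to0$ for the others. By Fatou's lemma,
$$\liminf\,\mathbb E\sum_{j=1}^r(1-t_j)\ge\mathbb E\,[r-\dim V(\mu)].$$

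*Step 2: the bounds match.* Under $\mu$, the variable $\pi_{V(\mu)}x$ is a function of $x$ and also a function of $x'$. The chain rule gives
$$\mathrm{KL}(\mu\|F^{\otimes2})=I_\mu(x;x')=h(V(\mu))+I_\mu\big(x;x'\mid\pi_{V(\mu)}x\big).$$
Combining the above with Theorem 3.1(b),
$$\Phi_h(\kappa)\ge\lim\frac{I(X;Y)}n\ge\mathbb E\Big[h(V(\mu))+\kappa\big(r-\dim V(\mu)\big)+I_\mu\big(x;x'\mid\pi_{V(\mu)}x\big)\Big]\ge\Phi_h(\kappa).$$
This proves (a).

Equality holds throughout. Thus, almost surely, $V(\mu)$ minimizes (1), and $x$ and $x'$ are conditionally independent given $\pi_{V(\mu)}x$. If $\kappa>0$ is not a threshold, then $V(\mu)=V$. If $\kappa=0$, then $\mu=F^{\otimes2}$ and (b) is trivial. In both cases $x$ and $x'$ are conditionally independent given $\pi_Vx$.

*Step 3: proof of (b).* Let $\kappa>0$. By exchangeability, the space of features that $x'$ shares with $x$ is also $V$. Hence $\pi_Vx=T\pi_Vx'$ for some linear map $T$ of $V$, which must preserve the law $F_V$ of $\pi_VX_1$.

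The law $F_V$ is discrete because $h(V)<\infty$, and its atoms span $V$ by (A1). So any such $T$ is invertible and permutes the finite set $S_\eta$ of atoms of mass at least $\eta$. For small $\eta$ this set spans $V$, so the maps $T$ form a finite group.

The continuous functional $\nu\mapsto\min_T\int\|\pi_Vx-T\pi_Vx'\|\,d\nu$ vanishes at $\mu$. Its value at $\hat\mu_n$ therefore tends to zero in probability. Distinct points of $S_\eta$ are separated, so for the best $T$ there are only $o_{\mathbb P}(n)$ mismatches among the $i$ with $\pi_VX_i,\pi_VX_i'\in S_\eta$. The other indices form a fraction at most $2F_V(S_\eta^c)+o_{\mathbb P}(1)$. Letting $\eta\to0$ proves (b).

*Step 4: proof of (c).* Let $g(X)=(g(X_i))_{i\le n}$ and $M=\mathbb E[g(X)g(X)^\top\mid Y]$. Then
$$\mathbb E\Big(\frac{w^\top g(X)}n\Big)^2\le\frac{\mathbb E\|M\|_F}n\le\Big[\mathbb E\Big(\int g(x)g(x')\,d\hat\mu_n\Big)^2\Big]^{1/2},$$
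because $\|M\|_F^2=\mathbb E[(g(X)^\top g(X'))^2\mid Y]$.

The last integral is bounded and converges in law to $\int g(x)g(x')\,d\mu$. This is immediate for continuous $g$. It follows in general by approximation in $L^1(F)$, since every $X_i$ and $X_i'$ has law $F$. By Step 2, $\mathbb E_\mu[g(x)\mid x',\pi_Vx]=\mathbb E_\mu[g(x)\mid\pi_Vx]=0$, so the limit is zero. ∎

### A.2 Proof of Theorem 3.3

Let $V$ minimize (1) for $\chi=d$ and $\kappa=\alpha$, and put $\ell=\dim V$. Let $q$ round to a cubic lattice in $V$ of spacing $1/(r\theta)$, and define $\xi$ as in Theorem 3.1(a). That theorem and Lemma D.1 give
$$I(X;Y,\xi)\le(\Phi_d(\alpha)+o(1))\,n\log\theta.\tag{4}$$

*Step 1: replicas share exactly $\ell$ dimensions.* Let $d_j^*=\min_{\dim W=j}d(W)$. Summation by parts shows that $\sum_{j=1}^r(1-t_j)=\sum_{j=0}^r(t_j-t_{j+1})(r-j)$. For any $O$ that determines $Y$, Theorem 3.1(b) and Lemma D.2 therefore give
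$$\frac{I(X;O)}{n\log\theta}\ge\mathbb E\sum_{j=0}^r(t_j-t_{j+1})\big(d_j^*+\alpha(r-j)\big)-o(1).$$
The weights $t_j-t_{j+1}$ are nonnegative and sum to one, and $\min_j\{d_j^*+\alpha(r-j)\}=\Phi_d(\alpha)$. Taking $O=Y$ and using (4) proves (a).

From now on $\alpha$ is not a threshold, so $j=\ell$ is the only minimizer. Consequently,
$$I(X;O)\le(\Phi_d(\alpha)+o(1))\,n\log\theta\quad\Longrightarrow\quad t_\ell\to1\ \text{ and }\ t_{\ell+1}\to0\ \text{ in probability}.\tag{5}$$

*Step 2: a converse with $\xi$ revealed.* We may assume that $\varepsilon<1/2$. Let $Z\in\mathbb R^{n\times m}$ be computed from $Y$, and let $L=\operatorname{col}Z+\operatorname{col}\xi$. We claim that, with high probability,
$$\operatorname{dist}(Xa,L)\ge\theta^{-\varepsilon}\sqrt n\,\|a\|\quad\text{for all }a\perp V.\tag{6}$$

Assume $\ell<r$, since otherwise there is nothing to prove. Enumerate a $\sqrt n/\theta$-net of the ball of radius $C\sqrt n$ in $L$, with $\theta^{O(1)}$ points. Let $\zeta$ be the index of the first net point within $2\theta^{-\varepsilon}\sqrt n$ of $Xa$ for some unit $a\perp V$. Set $\zeta=0$ if there is none. If (6) fails, then $\zeta\ne0$.

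Take $O=(Y,\xi,Z,\zeta)$. Since $Z$ is conditionally independent of $X$ given $(Y,\xi)$, we have $I(X;O)\le I(X;Y,\xi)+C_m\log\theta$. By (4), the implication (5) applies to a replica $X''$ given $O$.

This replica rounds to the same $\xi$. On $\{\zeta\ne0\}$, its column space also contains a vector within $2\theta^{-\varepsilon}\sqrt n$ of the same net point. If $X$ and $X''$ are regular, every unit vector in the $(\ell+1)$-dimensional space $X(V\oplus\mathbb Ra)$ is then within $C\theta^{-\varepsilon}$ of $\operatorname{col}X''$. This forces $t_{\ell+1}\ge\varepsilon/2$ for large $n$. By (5), $\mathbb P(\zeta\ne0)\to0$, which proves (6).

For any $a$ we have $\|X\pi_Va-\xi a\|\le\sqrt n\|a\|/\theta$. So (6) implies
$$n^{-1/2}\operatorname{dist}(Xa,\operatorname{col}Z)\ge\theta^{-\varepsilon}\|\pi_{V^\perp}a\|-\|a\|/\theta\quad\text{for all }a\in\mathbb R^r.\tag{7}$$
Since $\varepsilon$ is arbitrary, (c) follows.

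*Step 3: proof of (b).* Let $X'$ be a replica given $Y$. Write the unit principal vectors of $\operatorname{col}X$ and $\operatorname{col}X'$ as $Xa_j/\sqrt n$ and $X'b_j/\sqrt n$. By regularity, the matrices $[a_1\cdots a_r]$ and $[b_1\cdots b_r]$ and their inverses have bounded norm. By (5), with high probability,
$$\|Xa_j-X'b_j\|\le\theta^{-1+\varepsilon}\sqrt n\qquad(j\le\ell).$$
Applying (7) with $Z=X'$ gives $\|\pi_{V^\perp}a_j\|\le C\theta^{-1+2\varepsilon}$ for $j\le\ell$. By exchangeability, (7) also holds with $X$ and $X'$ swapped, so the same bound holds for $b_j$.

Hence $\pi_Va_1,\dots,\pi_Va_\ell$ is a well-conditioned basis of $V$, and $\|X\pi_Va_j-X'\pi_Vb_j\|\le C\theta^{-1+2\varepsilon}\sqrt n$. Let $T$ send $\pi_Va_j$ to $b_j$ for $j\le\ell$ and vanish on $V^\perp$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

## Appendix B: Basic Spectral Estimates

Let $M$ be a symmetric matrix with independent centered entries on and above the diagonal. Suppose that they have one fixed law on the diagonal and another, of variance $\sigma^2$, off it, both with finite fourth moments. We use three standard facts.

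- The empirical spectral law of $M/\sqrt n$ converges in probability to the semicircle law on $[-2\sigma,2\sigma]$ (Anderson et al., 2010).
- The extreme eigenvalues of $M/\sqrt n$ converge in probability to $\pm2\sigma$ (Bai and Yin, 1988).
- We have $\mathbb E\|M\|\le C\sqrt n$ (Latała, 2005). The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) then gives $\mathbb E\|M\|^4\le C(\mathbb E\|M\|)^4+C\,\mathbb E\max_{i,j}|M_{ij}|^4\le Cn^2$.

Let $f$ be the Lebesgue density of $E$. Define a symmetric matrix $\Psi$ by $\Psi_{ij}=\psi'(E_{ij})/2$ for $i\ne j$ and $\Psi_{ii}=\psi_0'(E_{ii})$. Since $\psi'$ and $\psi_0'$ grow at most linearly, these entries have finite fourth moments. They are centered, since the derivative of each density integrates to zero. The facts above thus apply to both $E$ and $\Psi$. Fix $K$ such that $\|E\|,\|\Psi\|\le K\sqrt n$ with high probability.

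For every symmetric $D$ of rank at most $5r$, Taylor's theorem gives
$$\log\frac{f(E)}{f(E+D)}\le\operatorname{tr}(\Psi D)+C\|D\|_F^2\le C\big(\|\Psi\|\,\|D\|+\|D\|^2\big).\tag{8}$$
This inequality is deterministic, so $D$ may depend on $E$.

**Lemma B.1.**

*(i) We have $\|P\Pi\|\le2\|E\|$.*

*(ii) There is a constant $K_1$ such that, if $X$ is regular and $\|E\|\le K\sqrt n$, then $\|\Pi U\|\le K_1/\theta$ for any orthonormal basis $U$ of $\operatorname{col}X$.*

*(iii) If $k=o(n)$, then $\mathbb E\|P\Pi\|^2=o(n)$.*

*Proof.* Since $P\succeq0$ has rank at most $r$, Weyl's inequalities give $\lambda_j(E)\le\hat s_j\le\lambda_{j-r}(E)$ for $j>r$. Thus $\|A\Pi\|\le\|E\|$, which proves (i).

For regular $X$, we have $s_r:=\lambda_r(P)\ge\theta\sqrt n/C$. Since $\|\Pi U\|\le\|P\Pi\|/s_r$, (ii) follows.

For (iii), let $\lambda=\lambda_1(E)$ and $\Xi=\lambda-\lambda_{r+k}(E)$. The first two facts above give $\Xi=o_{\mathbb P}(\sqrt n)$. Put $N=\lambda\,\mathrm{Id}-E\succeq0$. For any unit $w\in\operatorname{col}Y$,
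$$\|Nw-Pw\|=\|(\lambda\,\mathrm{Id}-A)w\|\le\Xi .$$
For regular $X$, we also have $w^\top Pw\le\|Pw\|^2/s_r\le4\|E\|^2/s_r$. Therefore, uniformly in $w$,
$$\|Nw\|^2\le\|N\|\,w^\top Nw\le2\|E\|\big(\Xi+4\|E\|^2/s_r\big)=o_{\mathbb P}(n).$$
So $\|P\Pi\|^2/n\to0$ in probability. By (i) this sequence is bounded in $L^2$, so its mean tends to zero. ∎

**Remark 3.** The ordering of the eigenvalues enters our proofs only through Lemma B.1, which also holds for ranking by magnitude. Part (i) holds because the $(r+1)$st singular value of $A$ is at most $\|E\|$, and (ii) follows as before. For (iii), the selected eigenvalues lie with high probability among $\hat s_{r+1},\dots,\hat s_{r+k}$ and the $k$ smallest. The second group is handled in the same way, with $N=E-\lambda_n(E)\,\mathrm{Id}$.

## Appendix C: Information Bounds

### C.1 Proof of Theorem 3.1(a)

We compare the trailing eigenpairs of $A$ with eigenpairs of a matrix from which the unrevealed signal has been removed. Fixing some eigenpairs and integrating over the complementary block is a familiar device for Gaussian matrices (see, e.g., Montanari and Venkataramanan, 2021). We control the resulting Jacobian by polynomial interpolation.

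*Step 1: an integration formula.* For a symmetric $M$ with simple spectrum and a $k$-subset $J\subseteq\{1,\dots,n\}$, let $y_J(M)$ be the set of pairs (eigenvalue, eigenline) indexed by $J$. Let $y=\{(\lambda_j,\mathbb Rw_j)\}_{j\le k}$ be such a set, with unit $w_j$. Choose measurably an orthonormal basis $W_y$ of the orthogonal complement of the $w_j$. For a symmetric $(n-k)\times(n-k)$ matrix $B$, put
$$M(y,B)=\sum_{j\le k}\lambda_jw_jw_j^\top+W_yBW_y^\top .$$
There is a measure $\nu$ such that, for every measurable $G\ge0$,
$$\int\sum_{|J|=k}G(y_J(M),M)\,dM=\iint G(y,M(y,B))\prod_{j\le k}|\det(B-\lambda_j\mathrm{Id})|\,dB\,\nu(dy).\tag{9}$$

To see this, recall Weyl's integration formula (Anderson et al., 2010, Section 4.1). It expresses $dM$ as a constant times $\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$ on unordered eigenvalues, times Haar measure on the eigenvectors. By symmetry, the sum over $J$ becomes $\binom nk$ times the term for the first $k$ pairs. The factors with $i\le k<j$ form the product of determinants. The factors with $k<i<j$, together with the conditional Haar measure of the last $n-k$ eigenvectors, reassemble into $dB$. What remains is $\nu$.

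*Step 2: removing the signal.* Condition on $X$. Write $P=P_0+P_1+P_2$, where
$$P_0=\rho_n\xi\xi^\top,\qquad P_1=\rho_nX\pi_{V^\perp}X^\top,\qquad P_2=\rho_n(X\pi_VX^\top-\xi\xi^\top).$$
The matrix $P_2$ has rank at most $2r$ and norm at most $C\rho_nn/\theta=C\sqrt n$. It vanishes if $q$ is the identity.

Let $\tau=k/(n\theta)$, which is at most one for large $n$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. For $v\in[0,\tau]$,
$$A-(1-v)\Pi^\perp P_1\Pi^\perp-P_0=E+D_v,\qquad D_v=P_2+P_1\Pi+\Pi P_1\Pi^\perp+v\,\Pi^\perp P_1\Pi^\perp .$$
The matrix $D_v$ has rank at most $5r$, and
$$\|D_v\|\le\beta:=\|P_2\|+2\|P_1\Pi\|+Ck/\sqrt n .$$
Put $\Gamma=C(\|\Psi\|\beta+\beta^2)$. By (8),
$$e^{-\Gamma}f(A-P)\le f\big(A-(1-v)\Pi^\perp P_1\Pi^\perp-P_0\big)\quad\text{for all }v\in[0,\tau].\tag{10}$$

*Step 3: the Jacobian.* Let $N=(r-\dim V)k$. Put $B_v=B-(1-v)W_y^\top P_1W_y$ and
$$\Lambda(v)=\prod_{j\le k}\det(B_v-\lambda_j\mathrm{Id}).$$
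Since $\operatorname{rank}P_1\le r-\dim V$, this is a polynomial in $v$ of degree at most $N$. Lagrange interpolation at the nodes $v_i=i\tau/N$ gives
$$|\Lambda(1)|\le\sum_{i=0}^Nb_i|\Lambda(v_i)|,\qquad b_i=\frac{(N/\tau)^N}{i!\,(N-i)!},\qquad\sum_ib_i\le\Big(\frac{2e}\tau\Big)^N.$$
If $N=0$, use the single node $v_0=0$ with $b_0=1$.

Let $\hat y$ be the set of trailing eigenpairs of $A$, which determines $Y$, and let $g\ge0$ be measurable. Apply (10), bound the term for the trailing indices by the sum over all $J$, and use (9). This gives
$$\begin{aligned}
\mathbb E\big[g(\hat y)e^{-\Gamma}\mid X\big]&\le\iint g(y)\,\min_if\big(M(y,B_{v_i})-P_0\big)\,|\Lambda(1)|\,dB\,\nu(dy)\\
&\le\sum_ib_i\iint g(y)\,f\big(M(y,B_{v_i})-P_0\big)\,|\Lambda(v_i)|\,dB\,\nu(dy).
\end{aligned}$$
For fixed $y$, the map $B\mapsto B_{v_i}$ is a translation. By (9) again, each double integral in the last line equals $\binom nk\int g\,dQ_\xi$. Here $Q_\xi$ is the law of $y_J(P_0+E)$ for a uniformly random $J$, and it depends on $X$ only through $\xi$.

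*Step 4: conclusion.* Take $g=e^u$ with $u$ bounded. Jensen's inequality and the Donsker–Varadhan formula yield
$$\mathrm{KL}\big(\operatorname{Law}(\hat y\mid X)\,\big\|\,Q_\xi\big)\le N\log\frac{2e}\tau+\log\binom nk+\mathbb E[\Gamma\mid X].$$
The mean of the left side is at least $I(X;\hat y\mid\xi)$. Hence
$$I(X;Y,\xi)\le nH(\xi_1)+(r-\dim V)\,k\log\theta+Ck\log\frac{2n}k+\mathbb E\Gamma .$$

For regular $X$ we have $P_1=X\pi_{V^\perp}(X^\top X)^{-1}X^\top P$, so $\|P_1\Pi\|\le C\|P\Pi\|$. On the exponentially unlikely complement, $\|P_1\|\le Cn$. Lemma B.1 now shows that $\mathbb E\beta^2=O(n)$, and that $\mathbb E\beta^2=o(n)$ if $q$ is the identity and $k=o(n)$. By Cauchy–Schwarz, $\mathbb E\Gamma$ obeys the same two bounds. So does $k\log(2n/k)$. ∎

### C.2 Proof of Theorem 3.1(b)

We first show that a fixed subspace far from $\operatorname{col}X$ is very unlikely to be nearly orthogonal to the trailing block. The noise need not be rotation invariant, but a small rotation of bounded rank changes its density by an affordable factor. Obtaining anti-concentration from a small perturbation is in the spirit of Chatterjee (2019).

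**Lemma C.1.** *Fix a regular $X$ and a matrix $U'\in\mathbb R^{n\times r}$ with orthonormal columns. Let $\phi_j$ be the principal angles between $\operatorname{col}X$ and $\operatorname{col}U'$, and let*
$$\mathcal G=\big\{\|E\|\le K\sqrt n,\ \ \|\Psi\|\le K\sqrt n,\ \ \|\Pi U'\|\le K_1/\theta\big\}.$$
*For all large $n$, uniformly in $X$ and $U'$,*
$$\mathbb P(\mathcal G\mid X)\le\exp\Big\{-k\sum_{j=1}^r\log_+(\theta\sin\phi_j)+Ck\log\frac{2n}k\Big\}.$$

*Proof.* Let $U$ be an orthonormal basis of $\operatorname{col}X$. Let $\sigma_1\ge\dots\ge\sigma_m$ be those $\sin\phi_j$ that exceed $1/\theta$. We may assume $m\ge1$. The singular value decomposition of $(\mathrm{Id}-UU^\top)U'$ provides orthonormal $z_1,\dots,z_m\perp\operatorname{col}X$ and unit vectors $u_j'\in\operatorname{col}U'$ with
$$u_j'=UU^\top u_j'+\sigma_jz_j .$$
Put $\varepsilon_j=2K_1/(\theta\sigma_j)$, which is nondecreasing in $j$. Write $\Pi(E)$ to show the dependence of $\Pi$ on $E$. By Lemma B.1(ii), $\mathcal G$ is contained in
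$$\mathcal B=\big\{E:\ \|E\|\le K\sqrt n,\ \ \|\Pi(E)z_j\|\le\varepsilon_j\text{ for all }j\le m\big\}.$$

*A random rotation.* Let $g_1,\dots,g_m$ be independent centered Gaussian vectors with covariance $(\mathrm{Id}-UU^\top)/n$, independent of $E$. Condition them on $\max_j\|g_j\|\le2$, an event of probability at least $1/2$ for large $n$. Let $\delta=c_0k/n$ for a small constant $c_0=c_0(r)$. Gram–Schmidt applied to the vectors $z_j+\delta g_j$ gives orthonormal $\tilde z_j\perp\operatorname{col}X$ with $\|\tilde z_j-z_j\|\le C\delta$.

Compose $m$ plane rotations, the $j$th of which carries the current image of $\tilde z_j$ to $z_j$. That rotation fixes $z_1,\dots,z_{j-1}$ and $\operatorname{col}X$, since both vectors are orthogonal to them. The result is an orthogonal matrix $R$ with
$$R\tilde z_j=z_j,\qquad RU=U,\qquad\operatorname{rank}(R-\mathrm{Id})\le2r,\qquad\|R-\mathrm{Id}\|\le C\delta .$$

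*Change of measure.* On $\mathcal G$, the matrix $R^\top ER-E$ has rank at most $4r$ and norm at most $C\delta\sqrt n$. So (8) gives $f(E)\le e^{Ck}f(R^\top ER)$. Conjugation preserves Lebesgue measure, and thus for every value of $R$,
$$\mathbb P(\mathcal G\mid X)\le e^{Ck}\int_{\mathcal B}f(R^\top ER)\,dE=e^{Ck}\,\mathbb P\big(RER^\top\in\mathcal B\mid X,R\big).\tag{11}$$

*Averaging over $R$.* Since $RPR^\top=P$, we have $\Pi(RER^\top)=R\,\Pi(E)R^\top$. The last event in (11) therefore says that $\|E\|\le K\sqrt n$ and $\|\Pi(E)\tilde z_j\|\le\varepsilon_j$ for all $j$. The vector $z_j+\delta g_j$ has norm at most $2$ and lies in the span of $\tilde z_1,\dots,\tilde z_j$. So this event implies
$$\|\hat U^\top(z_j+\delta g_j)\|\le2\sqrt r\,\varepsilon_j\qquad(j\le m),\tag{12}$$
where $\hat U$ is the $n\times k$ matrix of trailing eigenvectors of $P+E$.

Fix $E$ with $\|E\|\le K\sqrt n$. Before conditioning, the $\hat U^\top g_j$ are independent Gaussian vectors in $\mathbb R^k$. By Lemma B.1(ii), their covariance is at least $\mathrm{Id}/(2n)$ for large $n$, so their density is at most $n^{k/2}$. A ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(C\varrho/\sqrt k)^k$. Hence the probability of (12) is at most
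$$2\prod_{j\le m}\Big(\frac{C\varepsilon_j\sqrt{n/k}}\delta\Big)^k\le2\prod_{j\le m}\Big(\frac{C(n/k)^{3/2}}{\theta\sigma_j}\Big)^k .$$
Averaging (11) over $R$ and using Fubini's theorem completes the proof. ∎

*Proof of Theorem 3.1(b).* By data processing and the chain rule,
$$I(X;O)=I(X';O)\ge I(X';X,A)=I(X';X)+I(X';A\mid X).$$
Let $\mathcal G'$ be the event that $X$ and $X'$ are regular and that $\mathcal G$ holds for an orthonormal basis $U'$ of $\operatorname{col}X'$. Since $O$ determines $\Pi$, the pair $(X',\Pi)$ has the law of $(X,\Pi)$. Lemma B.1(ii) therefore gives $\mathbb P(\mathcal G')\to1$.

By (2), $\log_+(\theta\sin\phi_j)=(1-t_j)\log\theta$. With the constant $C$ of Lemma C.1, put
$$G=\Big(k\log\theta\sum_{j=1}^r(1-t_j)-Ck\log\frac{2n}k\Big)\mathbf 1_{\mathcal G'} .$$
If $X'$ and $A$ were conditionally independent given $X$, Lemma C.1 would give $\mathbb E[e^G\mid X]\le2$. Applying (3) conditionally on $X$ thus yields $I(X';A\mid X)\ge\mathbb EG-\log2$. Finally, dropping the indicator from the first term of $G$ costs at most $rk\log\theta\,(1-\mathbb P(\mathcal G'))=o(k\log\theta)$. ∎

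## Appendix D: Auxiliary Estimates

*Proof of Lemma 2.1.* The function $d$ takes finitely many values. The function $h(V)=I(\pi_VX_1;\pi_VX_1)$ is lower semicontinuous on each Grassmannian, because relative entropy is jointly lower semicontinuous under weak convergence. So $\chi$ attains its minimum in each dimension, and $\Phi_\chi$ is a minimum of at most $r+1$ affine functions.

Both choices of $\chi$ satisfy
$$\chi(V+W)+\chi(V\cap W)\le\chi(V)+\chi(W).$$
For $h$, this is submodularity of entropy: $\pi_{V+W}X_1$ is determined by the pair $(\pi_VX_1,\pi_WX_1)$, and $\pi_{V\cap W}X_1$ is determined by either member. For $d$, note that at almost every $\omega$ we have $d_c(V)=\dim(\gamma_c'(\omega)^\top V)$ for all four subspaces.

Let $V$ and $W$ be minimizers at $\kappa$ and $\kappa'>\kappa$. Put $m=\dim V-\dim(V\cap W)=\dim(V+W)-\dim W$. Then
$$\kappa'm\le\chi(V+W)-\chi(W)\le\chi(V)-\chi(V\cap W)\le\kappa m .$$
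Hence $m=0$ and $V\subseteq W$. On an open interval where $\Phi_\chi$ is affine, its slope fixes the dimension of every minimizer. The inclusion then shows that all minimizers on that interval coincide. ∎

In the last two lemmas, $F$ is piecewise analytic.

**Lemma D.1.** *If $q$ rounds to a cubic lattice in $V$ of spacing $1/(r\theta)$, then $H(q(\pi_VX_1))\le(d(V)+o(1))\log\theta$.*

*Proof.* Fix $\eta>0$. For each $c$, choose a compact set $\Omega_c$ of conditional probability at least $1-\eta$ on which $\pi_V\gamma_c'$ has its maximal rank. By the constant rank theorem and compactness, $\pi_V\gamma_c(\Omega_c)$ meets at most $C_\eta\theta^{d_c(V)}$ lattice cells. The whole support meets at most $C\theta^r$ cells. Conditioning on $c_1$ and on whether $\omega_1\in\Omega_{c_1}$ bounds the entropy by $C_\eta+(d(V)+r\eta)\log\theta$. ∎

**Lemma D.2.** *For any coupling of two $n$-samples $X,X'$ from $F$,*
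$$I(X;X')\ge n\log\theta\,\Big(\mathbb E\sum_{j=1}^r(t_j-t_{j+1})\,d_j^*-o(1)\Big),\qquad d_j^*=\min_{\dim W=j}d(W).$$

The greedy choice of coordinates below is familiar from finiteness proofs for Brascamp–Lieb inequalities (Bennett et al., 2008).

*Proof.* Draw $(c_i,\omega_i)$ from its conditional law given $X_i$, independently of everything else. Replacing $X$ by these variables does not change the mutual information with $X'$.

If $X$ and $X'$ are regular, write their unit principal vectors as $Xa_j/\sqrt n$ and $X'b_j/\sqrt n$. The matrices $a=[a_1\cdots a_r]$ and $b=[b_1\cdots b_r]$ lie in a fixed compact set $\mathcal K$ of invertible matrices, and
$$\|Xa_j-X'b_j\|\le2\sqrt n\,\theta^{-t_j}.\tag{13}$$

*Step 1: a local bound.* Fix $\eta\in(0,1)$ and $a^0\in\mathcal K$. Let $W_j$ be the span of the first $j$ columns of $a^0$, and let $J_c=\{j:d_c(W_j)>d_c(W_{j-1})\}$. At almost every $\omega$, all the maps $\pi_{W_j}\gamma_c'(\omega)$ have maximal rank. The vectors $\gamma_c'(\omega)^\top a_j^0$, $j\in J_c$, are then linearly independent.

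Near such a point, complete the functions $a_j^\top\gamma_c$, $j\in J_c$, to a coordinate system by adding coordinates of $\omega$. This system is bi-Lipschitz on a small ball, uniformly for $a$ near $a^0$. Choose a compact set $\Omega_c$ of such points, of conditional probability at least $1-\eta$, on which the density of $\omega_1$ is bounded. A finite covering argument gives a neighborhood of $a^0$ on which, for all $z\in\mathbb R^r$ and all $\varepsilon_j>0$,
$$\mathbb P\big(c_1=c,\ \omega_1\in\Omega_c,\ |a_j^\top X_1-z_j|\le\varepsilon_j\text{ for all }j\big)\le C_\eta\prod_{j\in J_c}\varepsilon_j.\tag{14}$$
Cover $\mathcal K$ by finitely many such neighborhoods. Assign to each point of $\mathcal K$ the data $(W_j,J_c,\Omega_c)$ of one neighborhood containing it.

*Step 2: test functions.* Let $\bar a$ and $\bar b$ range over a $1/\theta$-net of $\mathcal K$, and let $\bar t$ range over $(\eta\mathbb Z\cap[0,1])^r$. This gives at most $C_\eta\theta^{2r^2}$ triples. For each, use the data assigned to $\bar a$ to define $w_c=\sum_{j\in J_c}(\bar t_j-\eta)$ and
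$$G=\log\theta\sum_{i=1}^nw_{c_i}\,\mathbf 1\big\{\omega_i\in\Omega_{c_i},\ \ |\bar a_j^\top X_i-\bar b_j^\top X_i'|\le\theta^{\eta-\bar t_j}\text{ for all }j\big\}.$$
If the two samples were independent, conditioning on $X'$ and applying (14) to each row would give $\mathbb Ee^G\le C_\eta^n$. By (3),
$$I(X;X')\ge\mathbb E\max G-C_\eta n.$$

*Step 3: evaluation under the coupling.* Choose $\bar a,\bar b$ nearest to $a,b$, and round each $t_j$ down to $\bar t_j$. By (13) and Markov's inequality, the inequalities in the indicator fail for at most $C\theta^{-2\eta}n$ rows. The law of large numbers applies to the finitely many sets $\Omega_c$. Thus, with high probability,
$$\frac{\max G}{n\log\theta}\ge\sum_cp_c\sum_{j\in J_c}t_j-C\eta=\sum_{j=1}^r(t_j-t_{j+1})\,d(W_j)-C\eta .$$
The equality is summation by parts, since $d_c(W_j)-d_c(W_{j-1})=\mathbf 1\{j\in J_c\}$.

Finally, $d(W_j)\ge d_j^*$, and $|G|\le rn\log\theta$ always. Taking expectations and letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
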